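# Unbiased estimation under adaptive thresholds: a short proof

Claude

*Autonomous unpublished manuscript*

## Abstract

An adaptive threshold keeps a sample within a budget but makes the inclusions dependent. Ting's generalized priority sampling theorem says that an estimator which is unbiased under independent sampling stays unbiased under any substitution compatible threshold. We prove this with one induction and one integration, allowing per-item thresholds, auxiliary information, and estimators of fixed or random degree.

The printed statement needs two repairs. Its hypothesis must mean unbiasedness whichever items make up the population, and its closing identity for general estimators is false. A three item example shows both. We give the correct identity and prove converses showing that the repairs give up no more than necessary.

## 1 Introduction

Reusing an estimator on an adaptively drawn sample raises three questions:

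- What must the threshold satisfy?
- What must the estimator satisfy?
- Why do these conditions preserve the mean?

The first is well understood. Duffield, Lund, and Thorup [6] showed that products of inverse probability weights have the correct mean under priority sampling. Cohen and Kaplan [2] simplified and generalized the argument by conditioning on the priorities of the other items. Versions of it appear in [5], [1], [4], and [9]. These results concern explicitly given estimators of Horvitz-Thompson type [8].

Ting [10, Theorem 4] stated a general principle. Let $P$ be a weakly substitution compatible sampling scheme, and let $Q_\tau$ be independent sampling with the threshold held fixed. The theorem makes two assertions.

- **(I)** An estimator of a population quantity that is unbiased under $Q_\tau$ is unbiased under $P$.
- **(II)** Every estimator in the compatible class satisfies $\mathbb E_P\hat\theta=\mathbb E_P\mathbb E_{Q_\tau}\hat\theta$.

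We know of two arguments for (I). The one in [10] builds a substitute distribution for each monomial of the estimator. The later one [11, Sections 2.5–2.6] builds a recalibrated threshold for each monomial, then passes through a conditional inclusion lemma, two theorems, and a corollary. Both are valid for estimators of Horvitz-Thompson type. For general estimators, both treat the thresholds attached to different monomials as though they had a common law. They do not, and as a result (II) is false. So is (I) if unbiasedness is required on only one set of items. The printed theorem therefore cannot be proved verbatim.

We prove (I) with unbiasedness required whichever items are present, as it is for an estimator meant for a stream of unknown contents. Applying this hypothesis to populations of size $0,1,2,\dots$ shows that the mean of each monomial is free of the threshold. The law of the threshold is then irrelevant, so there is nothing to substitute or recalibrate.

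The induction is the usual proof of uniqueness in Möbius inversion. Determining an unbiased estimator one population at a time goes back at least to Goodman [7], and Cohen and Kaplan [3] use it for independent samples. Our contribution is to observe that it supplies the missing step in (I), and to find the limits of the statement.

Section 2 sets up the problem, with notation collected in Table 1. Section 3 contains the counterexample and the whole proof. Sections 4 and 5 give applications and converses, and the proof does not depend on them.

## 2 Basic sampling design

### 2.1 Adaptive threshold sampling

Each item $i\in U=\{1,\dots,n\}$ has a fixed value $x_i$ and an independent priority $R_i$ with continuous cdf $F_i$. A scheme $P$ produces thresholds $\tau=(\tau_i)$ and auxiliary information $M$, both of which may depend on the priorities. We call $W=(\tau,M)$ the *state* and write $\mathcal W$ for the set of allowed states. All functions are assumed measurable.

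The sample is $\mathcal J=\{i:R_i<\tau_i\}$, with indicators $Z_i$. For $\lambda\subseteq U$ and a state $w=(t,m)$, put
$$Z_\lambda=\prod_{i\in\lambda}Z_i,\qquad p_i(w)=F_i(t_i),\qquad p_\lambda(w)=\prod_{i\in\lambda}p_i(w).$$
Under $Q_w$, the state is frozen at $w$ and the $Z_i$ are independent $Bernoulli(p_i(w))$ variables. This is the distribution called $Q_\tau$ in [10].

As in [10, equation 8], an estimator is a function
$$\hat\theta(\mathcal J,w)=\sum_{\lambda\subseteq\mathcal J}\beta_\lambda(w)=\sum_{\lambda\subseteq U}\beta_\lambda(w)Z_\lambda. \tag{1}$$
We suppress the dependence of $\beta_\lambda$ on the values $(x_i)_{i\in\lambda}$. The estimator has degree $V$ if $\beta_\lambda(w)=0$ for $|\lambda|>V$, where $V$ may depend on $w$.

| Symbol | Meaning |
|---|---|
| $U$, $A$ | All items, and a population $A\subseteq U$ |
| $W=(\tau,M)$ | Thresholds and auxiliary information |
| $Z_\lambda$ | Indicator that every item of $\lambda$ is sampled |
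| $P$, $Q_w$ | Adaptive scheme, and independent sampling in state $w$ |
| $p_\lambda(w)$ | Mean of $Z_\lambda$ under $Q_w$ |
| $a_\lambda=\beta_\lambda p_\lambda$ | Mean of one monomial under $Q_w$ |

Table 1: Notation

### 2.2 Priority sampling

In priority sampling, and in bottom-$k$ sampling generally, all items share the threshold $\tau=R_{(k+1)}$, the $(k+1)^{th}$ smallest priority, where $k<n$. The following calculation is from [6] and [2].

For $|\lambda|\le k$, let $\sigma_\lambda$ be the $(k+1-|\lambda|)^{th}$ smallest priority outside $\lambda$. All of $\lambda$ is sampled exactly when all its priorities are below $\sigma_\lambda$, and in that case $\tau=\sigma_\lambda$. Since $\sigma_\lambda$ is independent of those priorities,
$$P(Z_\lambda=1,\ \tau\in dt)=p_\lambda(t)\,P(\sigma_\lambda\in dt). \tag{2}$$
The last factor is a probability distribution, but it changes with $\lambda$.

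## 3 Subpopulations and Unbiasedness

### 3.1 A counterexample from priority sampling

Take $n=3$, $k=2$, and $Uniform(0,1)$ priorities. The threshold is the largest priority and has density $3t^2$. The sample is a uniformly random pair, independent of $\tau$. This scheme is strongly substitution compatible in degree 2 in the sense of [10], and substitutable in the sense of [11]. However,
$$\mathbb E_PZ_1=\tfrac23,\qquad \mathbb E_P\mathbb E_{Q_\tau}Z_1=\mathbb E_P\,\tau=\tfrac34 .$$
Hence (II) is false.

Next, estimate $S=x_1+x_2+x_3$ by the degree 2 estimator
$$\tilde S=\frac{|\mathcal J|\sum_{i\in\mathcal J}x_i}{\tau(1+2\tau)}
=\frac{\sum_i x_iZ_i+\sum_{i<j}(x_i+x_j)Z_iZ_j}{\tau(1+2\tau)} .$$
Under $Q_t$ the numerator has mean $(t+2t^2)S$. So $\tilde S$ has mean $S$ for every $t\in(0,1)$ and all values $x_i$. Under $P$,
$$\mathbb E_P\tilde S=\frac{4S}{3}\int_0^1\frac{3t^2}{t(1+2t)}\,dt=(2-\ln 3)\,S\approx0.90\,S.$$
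Thus (I), and its counterpart in [11], fail if unbiasedness is checked on $U$ alone.

The defect of $\tilde S$ is already visible under independent sampling. When item 1 is the only item present, the same formula has mean $x_1/(1+2t)$. This depends on the threshold, so it is not a quantity of that population.

### 3.2 Substitution compatibility and population quantities

The condition on the scheme abstracts (2).

**Definition 1** (Weak substitution compatibility [10]). *A scheme $P$ is compatible with the estimator (1) if, for each $\lambda$, there is a probability distribution $h_\lambda$ on $\mathcal W$ such that*
$$P(Z_\lambda=1,\ W\in dw)=p_\lambda(w)\,h_\lambda(dw)\quad\text{on }\{w:\beta_\lambda(w)\ne0\}. \tag{3}$$
*It is compatible with a class $\mathcal F$ if it is compatible with each member.*

This is equation 10 of [10], written without assuming densities. We read the condition $\beta_\lambda>0$ there as $\beta_\lambda\neq0$, since negative terms would otherwise be unconstrained. That $h_\lambda$ has total mass one follows the usage in [10, Section 3.1 and Theorem 8]. Without this normalization, every scheme with $p_\lambda>0$ would satisfy (3).

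The condition on the estimator is that one formula works for every population. If only the items of $A$ are present, independent sampling returns $\mathcal J\cap A$.

**Definition 2** (Unbiasedness under independent sampling). *A population quantity is a real function $\theta(A)$ of the population $A\subseteq U$. An estimator is unbiased for $\theta$ under $Q$ if*
$$\mathbb E_{Q_w}\hat\theta(\mathcal J\cap A,w)=\theta(A)\qquad\text{for all }A\subseteq U,\ w\in\mathcal W. \tag{4}$$

No form is imposed on $\theta$. Known constants in the estimator, such as a factor $1/n$, are allowed and stay fixed as $A$ varies.

### 3.3 The main theorem

**Theorem 3** (Generalized priority sampling). *Let $P$ be compatible with $\mathcal F$, let $\hat\theta\in\mathcal F$, and put $a_\lambda(w)=\beta_\lambda(w)p_\lambda(w)$.*

*(a) If $\hat\theta$ is unbiased for $\theta$ under $Q$, then it is integrable under $P$ and $\mathbb E_P\hat\theta=\theta(U)$.*

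*(b) Whether or not $\hat\theta$ is unbiased, if each $a_\lambda$ is $h_\lambda$-integrable, then $\hat\theta$ is integrable under $P$ and*
$$\mathbb E_P\hat\theta=\sum_{\lambda\subseteq U}\int a_\lambda\,dh_\lambda. \tag{5}$$

*Proof.* Integrating $|\beta_\lambda|$ against (3) gives $\mathbb E_P|\beta_\lambda(W)Z_\lambda|=\int|a_\lambda|\,dh_\lambda$. When these are finite, integrating $\beta_\lambda$ and summing over $\lambda$ gives (b).

For (a), equation (4) says that $\sum_{\lambda\subseteq A}a_\lambda(w)=\theta(A)$, that is,
$$a_A(w)=\theta(A)-\sum_{\lambda\subsetneq A}a_\lambda(w).$$
By induction on $|A|$, every $a_A$ is constant in $w$. Each $h_\lambda$ has mass one, so (b) applies and gives $\mathbb E_P\hat\theta=\sum_{\lambda\subseteq U}a_\lambda=\theta(U)$. □

Part (a) is assertion (I). It uses nothing about $P$ beyond (3), and uses that only on the actual population $U$. It needs no monotonicity of the threshold, no separate positivity or integrability assumption, and no special treatment of a random degree.

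Part (b) is the correct form of (II): the mean of each monomial is averaged against its own $h_\lambda$. If every $h_\lambda$ is the law of $W$, then (5) is exactly (II), and unbiasedness on $U$ alone suffices for (I). So the theorem also covers the narrower reading of [10] in which $h_\lambda$ does not depend on $\lambda$, although that reading excludes priority sampling.

## 4 Estimation applications

### 4.1 Sums and U-statistics

Suppose all $p_i(w)>0$. For any constants $c_\lambda$, the estimator
$$\hat\theta=\sum_\lambda c_\lambda\frac{Z_\lambda}{p_\lambda(W)} \tag{6}$$
satisfies (4) with $\theta(A)=\sum_{\lambda\subseteq A}c_\lambda$. These are called pseudo-HT estimators in [11]. Degree 1 gives subset sums, empirical distribution functions, and M-estimation objectives. Higher degrees give U-statistics. Theorem 3 thus recovers these applications from [10].

### 4.2 Variance estimation

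The variance under $Q_w$ depends on $w$, so it is not a population quantity. It may therefore seem that reusing a variance estimator requires (II). In fact, part (a) is enough.

**Corollary 4.** *Let $\hat\theta$ be unbiased for $\theta$ under $Q$, and let the estimator $\hat v$ satisfy*
$$\mathbb E_{Q_w}\hat v(\mathcal J\cap A,w)=\mathrm{Var}_{Q_w}\hat\theta(\mathcal J\cap A,w)\qquad\text{for all }A,\ w.$$
*If $P$ is compatible with $\hat\theta$ and $\hat\theta^2-\hat v$, then $\mathbb E_P\hat v=\mathrm{Var}_P\hat\theta$, where both sides may be $+\infty$.*

*Proof.* The estimator $D=\hat\theta^2-\hat v$ has the form (1) since $Z_i^2=Z_i$, and it is unbiased for $\theta^2$ under $Q$. By Theorem 3(a), $\mathbb E_PD=\theta(U)^2=(\mathbb E_P\hat\theta)^2$. Now take expectations in $\hat v=\hat\theta^2-D$. □

For example, take $\hat\theta=\sum_i x_iZ_i/p_i$ and $\hat v=\sum_i x_i^2Z_i(1-p_i)/p_i^2$. Then $D$ has degree 2, so (2) recovers the variance estimator of [6] and [10] for priority samples with $k\ge2$.

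## 5 Sampling design

### 5.1 Verifying compatibility

The conditioning argument of [6], [2], and [11] gives (3) for many other thresholds. We include it to show that Theorem 3 applies in the setting of [11] as well.

**Lemma 5.** *Fix $\lambda$. Let $\sigma_i$, for $i\in\lambda$, be functions of the priorities outside $\lambda$. Suppose that, almost surely, $F_i(\sigma_i)>0$, $Z_\lambda=\prod_{i\in\lambda}1(R_i<\sigma_i)$, and $\tau_i=\sigma_i$ for $i\in\lambda$ whenever $Z_\lambda=1$. Then the factorization in (3) holds on all of $\mathcal W$.*

*Proof.* Define $h_\lambda(B)=\mathbb E_P[1(W\in B)Z_\lambda/p_\lambda(W)]$, taking the ratio to be zero when $Z_\lambda=0$. This measure satisfies (3). Its mass is $\mathbb E\prod_{i\in\lambda}1(R_i<\sigma_i)/F_i(\sigma_i)$, which equals one on integrating first over the priorities in $\lambda$. □

For a substitutable threshold in the sense of [11], the recalibrated thresholds serve as the $\sigma_i$, provided they give positive inclusion probabilities.

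### 5.2 Limits of the theorem

One might hope to weaken (4) to a condition that excludes $\tilde S$ but admits further estimators. No such condition works for all compatible schemes, even under the strong compatibility of [10].

Write $w\le w'$ if each threshold of $w$ is at most the corresponding threshold of $w'$. Call $\mathcal W$ *regular* if all $p_i(w)$ are positive, any two states have a common lower bound in $\mathcal W$, and some state $w_0$ has $p_i(w_0)<1$ for all $i$. For uniform priorities on intervals $(0,b_i)$, or exponential priorities, the set of positive thresholds is regular, whether they are shared or per-item.

**Theorem 6** (Converse). *Let $\mathcal W$ be regular. Suppose $\mathbb E_P\hat\theta$ has the same value for all strongly substitution compatible schemes with states in $\mathcal W$. Then there is an estimator of the form (6), and hence satisfying (4), that equals $\hat\theta$ almost surely under every scheme with states in $\mathcal W$.*

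*Proof.* See Appendix A. □

Likewise, (II) holds throughout degree $v$ only when the inclusions really are $v$-wise independent given the state.

**Theorem 7.** *Fix a scheme $P$ and an integer $v\geq 1$. Identity (II) holds for all degree $v$ estimators with bounded coefficients if and only if $P(Z_\lambda=1\mid W)=p_\lambda(W)$ almost surely for all $|\lambda|\le v$. If this holds with $v\ge2$ and the sample size is fixed, then every $p_i(W)$ is almost surely $0$ or $1$.*

*Proof.* Applying (II) to $1(W\in B)Z_\lambda$ for every measurable $B$ gives the conditional probability. Conversely, that conditional probability gives (3) with $h_\lambda$ the law of $W$, and then (5) is (II). For the last claim, pairwise conditional independence gives
$$0=\mathrm{Var}_P\big(|\mathcal J|\ \big|\ W\big)=\sum_ip_i(W)\big(1-p_i(W)\big).\qquad\square$$

## 6 Conclusion

Substitution compatibility lets each monomial of an estimator be averaged against a threshold law of its own. Unbiasedness on every population makes the quantity being averaged constant. Together these two facts prove that unbiasedness carries over from independent sampling to adaptive thresholds. The further identity printed in [10] is false, and equation (5) replaces it.

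## A Proofs

Strong substitution compatibility [10, equation 9] asks that
$$P(\mathbf R_\lambda\in dr,\ W\in dw)=\Big(\prod_{i\in\lambda}F_i(dr_i)\Big)\,h_\lambda(dw)$$
on the region where each $r_i$, $i\in\lambda$, is below its threshold in $w$. Here $\mathbf R_\lambda=(R_i)_{i\in\lambda}$. Integrating over $r$ gives (3).

*Proof of Theorem 6.* Fix states $w\le w'$, and let $t'$ be the thresholds of $w'$. Let $\mathcal J'=\{i:R_i<t'_i\}$, and fix a set $A$ with $\Pr(\mathcal J'=A)>0$. We compare the constant scheme $W=w'$ with the scheme
$$W=\phi(\mathcal J'),\qquad \phi(B)=\begin{cases}w&\text{if }B=A,\\ w'&\text{otherwise.}\end{cases}$$

The constant scheme is clearly strongly compatible. For the second scheme, put $W_\lambda=\phi(\mathcal J'\cup\lambda)$. This depends only on the priorities outside $\lambda$, and it equals $W$ when $\lambda\subseteq\mathcal J'$. Let $u\in\{w,w'\}$, and let $C$ be a Borel set of vectors $(r_i)_{i\in\lambda}$ lying strictly below the thresholds of $u$. Since $u\le w'$, the event $\mathbf R_\lambda\in C$ implies $\lambda\subseteq\mathcal J'$. Hence
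$$\Pr(\mathbf R_\lambda\in C,\ W=u)=\Pr(\mathbf R_\lambda\in C,\ W_\lambda=u)=\Pr(\mathbf R_\lambda\in C)\Pr(W_\lambda=u).$$
So the second scheme is strongly compatible in every degree, with $h_\lambda$ the law of $W_\lambda$.

The two schemes give the same estimate unless $\mathcal J'=A$. On that event, the first gives $\hat\theta(A,w')$. The second has state $w$ and keeps each $i\in A$ independently with probability $p_i(w)/p_i(w')$. Equality of the two means therefore gives
$$\hat\theta(A,w')=\sum_{\lambda\subseteq A}\frac{a_\lambda(w)}{p_\lambda(w')}. \tag{7}$$

First take $w'=w_0$, and put $c_\lambda=a_\lambda(w_0)$. Every $A$ now has positive probability, so (7) and (1) give
$$\sum_{\lambda\subseteq A}\frac{c_\lambda-a_\lambda(w)}{p_\lambda(w_0)}=0\qquad\text{for all }A\subseteq U.$$
By induction on $|A|$, we have $a_A(w)=c_A$ for all $A$ and all $w\le w_0$.

Now let $w'$ be arbitrary, and choose $w$ below both $w'$ and $w_0$. Then (7) becomes
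$$\hat\theta(A,w')=\sum_{\lambda\subseteq A}\frac{c_\lambda}{p_\lambda(w')}$$
for every sample $A$ of positive probability under $Q_{w'}$. This is the form (6).

Any other sample omits an item $i$ with $F_i(t'_i)=1$, which forces $F_i(R_i)=1$. Since $F_i$ is continuous, that event has probability zero under every scheme. □
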